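# The optimal rate for the level set threshold of a $C^2$ density at a typical probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a density $f$ on $\mathbb R^d$ and $p\in(0,1)$, let $t^{(p)}$ be the threshold for which $\{f\ge t^{(p)}\}$ has probability $p$. Following Cadre, Pelletier and Pudlo, we assume that $f$ is $C^2$ with bounded Hessian, vanishes at infinity, has no flat part at a positive level, and has a null set of critical values. We determine the best rate at which $t^{(p)}$ can be estimated for every fixed such $f$, in probability with respect to the sample and a uniformly drawn $p$. The rate is $n^{-2/5}$ for $d=1$, $n^{-1/3}(\log\log n)^{-2/3}$ for $d=2$, and $n^{-2/(d+4)}(\log n)^{-(d+2)/(d+4)}$ for $d\ge3$. For any estimate and any faster rate, a single density defeats the estimate along a subsequence, at all $p$ outside a set of arbitrarily small measure. In the same sense, no rate at all can be guaranteed for the volume error of the level set, even for $C^\infty$ densities. The number of clusters may also be infinite for most $p$.

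*Index Terms* — Density level sets; Individual lower bounds; Moment matching; Critical values.

*AMS Classification* — 62G05, 62G20, 62H30.

## 1 Introduction

In the approach of Hartigan (1975), the clusters of a distribution with density $f$ are the connected components of $\mathscr L(t)=\{f\ge t\}$. A probability is easier to interpret than a density value. One therefore usually chooses $p\in(0,1)$ and works with the threshold $t^{(p)}$ for which $\mathscr L(t^{(p)})$ has probability $p$. Three objects must then be recovered from an i.i.d. sample $X_1,\dots,X_n$: the threshold, the level set, and its number $k(t^{(p)})$ of components.

Cadre, Pelletier and Pudlo, hereafter CPP, study all three, building on Hyndman (1996) and Cadre (2006). They make no assumption at the particular level $t^{(p)}$. Instead, they fix a $C^2$ density satisfying mild global conditions (Assumption 1 below) and state their results for almost every $p$. We ask what any estimate can achieve under these conditions.

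Other sharp results impose a condition at the level of interest. Samworth and Wand (2010) and Doss and Weng (2018) expand the risk of kernel estimates of $\mathscr L(t^{(p)})$ when $\nabla f$ does not vanish on its boundary. The minimax bounds of Rigollet and Vert (2009) and Ohn (2026) use margin conditions. For integrals over a regular upper level set of an $s$-smooth function, Chen and Gao (2025) obtain the minimax lower bound $n^{-s/(2s+1)}$, and attain it under additional smoothness conditions. This might suggest the rate $n^{-2/5}$ for $t^{(p)}$. Under Assumption 1, that rate turns out to be impossible as soon as $d\ge2$.

**Estimation of $t^{(p)}$.** CPP use the empirical $(1-p)$-quantile $t_n^{(p)}$ of the values $\hat f_n(X_i)$ of a density estimate. With the best kernel bandwidth, their Theorem 2.1 gives the rate $(\log n/n)^{2/(d+4)}$. They describe the rate of their Corollary 2.2 as non-optimal. For $n\ge16$, put

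$$
\psi_n=n^{-\frac2{d+4}}\,\kappa_n^{-\frac{d+2}{d+4}},\qquad
\kappa_n=\begin{cases}1,&d=1,\\ \log\log n,&d=2,\\ \log n,&d\ge3.\end{cases}
$$

We prove that $\psi_n$ is the optimal rate under Assumption 1, when $f$ is fixed and the error is measured in probability jointly over the sample and $p$ (Theorems 2.1 and 2.2). So the power of $n$ obtained by CPP cannot be improved. In dimension $d\ge3$, the possible gain is exactly a factor $\log n$.

Informally, $\kappa_n$ is the logarithm of the number of cells, at the resolution of the sample, that must share a level on a nearly flat part of $f$. In dimension one, each cell can have its own level. In dimension three or more, polynomially many cells must share one. The plane is the critical dimension for Sard's theorem in the class $C^2$, and there the number is a power of $\log n$.

**Estimation of the level set and of the number of clusters.** Under Assumption 1, the volume error of any estimate of $\mathscr L(t^{(p)})$ can decay arbitrarily slowly along a subsequence, and $k(t^{(p)})$ can be infinite, for all $p$ outside a set of arbitrarily small measure (Theorem 3.1). Hence Theorems 2.3 and 3.1 of CPP need a further hypothesis.

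Several tools come from earlier work. Lower bounds for a fixed distribution, built by stacking perturbations, appear in Devroye (1983), Birgé (1986) and Antos et al. (2000). Nested plateaus go back to Whitney (1935), and quantitative forms of Sard's theorem to Yomdin (1983). Logarithmic gains for nonsmooth functionals, through unbiased estimation of approximations and moment matching, are due to Lepski et al. (1999). These ideas were developed by Cai and Low (2011), by Han et al. (2020), and, for sorted discrete distributions, by Han et al. (2018). Our estimate also borrows from deconvolution kernels (Stefanski and Carroll, 1990).

Sections 2 and 3 state the results, and Sections 4 to 6 prove them. The bound on planar critical values is in the Appendix.

## 2 Threshold estimation

### 2.1 Notations

Write $\lambda$ for Lebesgue measure, $\mu$ for the law with density $f$, and $M(t)=\mu(\mathscr L(t))$. Let $\mathscr T_0$ be the set of critical values of $f$ in $(0,\sup f)$. The following conditions are those of CPP.

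**Assumption 1 [on $f$]**

(i) $f$ is $C^2$, has a bounded Hessian, and tends to $0$ at infinity.

(ii) $\lambda(\mathscr T_0)=0$.

(iii) $\lambda(\{f=t\})=0$ for every $t>0$.

Under these conditions, $M$ is a continuous decreasing bijection from $[0,\sup f]$ onto $[0,1]$, and $t^{(p)}=M^{-1}(p)$. For every Borel set $T\subset\mathbb R$,

$$\lambda\{p:t^{(p)}\in T\}=\mu(f\in T).\tag{2.1}$$

Near a noncritical point, $f$ can be used as a coordinate. Therefore

$$\lambda(T)=0\ \Longrightarrow\ \lambda(\{f\in T\}\cap\{\nabla f\ne0\})=0.\tag{2.2}$$

An *estimate* is a sequence of jointly measurable functions of $p$, of $X_1,\dots,X_n$, and possibly of auxiliary randomness. For set estimates, measurability refers to the indicator function.

### 2.2 Lower bound

**Theorem 2.1.** *Let $d\ge1$ and $\varepsilon\in(0,1)$, and let $a_n>0$ satisfy $\liminf a_n/\psi_n=0$. For every estimate $\hat t_n^{(p)}$, there exist a compactly supported density $f$ satisfying Assumption 1, a set $\mathscr P\subset(0,1)$ with $\lambda(\mathscr P)\ge1-\varepsilon$, and integers $n_j\to\infty$ such that, for every $p\in\mathscr P$,*

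$$a_{n_j}^{-1}\,\big|\hat t_{n_j}^{(p)}-t^{(p)}\big|\longrightarrow\infty\quad\text{almost surely.}$$

### 2.3 An estimate attaining the bound

Throughout the paper,

$$h=(\kappa_n/n)^{1/(d+4)},\qquad\text{so that}\qquad nh^{d+4}=\kappa_n,\quad\psi_n=h^2/\kappa_n.$$

As a pilot, take the estimate $t_n^{(p)}$ of CPP, where $\hat f_n$ uses the Epanechnikov kernel and bandwidth $n^{-1/(d+3)}$. Their (2.4) and Corollary 2.2 give, almost surely,

$$\|\hat f_n-f\|_\infty\to0\quad\text{and}\quad|t_n^{(p)}-t^{(p)}|=o\big(n^{-3/(2d+6)}\log n\big)=o(h),\tag{2.3}$$

for almost every $p$. The only condition on $p$ needed there is differentiability of the monotone map $p\mapsto t^{(p)}$, so (2.3) is unaffected by Section 3.

Fix an integer $B\ge1$. For a constant $\gamma_B\in(0,1]$ specified in (5.2), set

$$D=[-B,B]^d,\qquad\Lambda=\gamma_B\kappa_n,\qquad w=h^2/\Lambda,\qquad J=\lceil\kappa_n\rceil.$$

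Let $K$ be a bounded function supported in the unit ball, with integral $1$ and vanishing moments of orders $1$ and $2$. Put

$$K_j(y)=(2^j/h)^dK(2^jy/h),\qquad G_0=K_0,\qquad G_j=K_j-K_{j-1}.$$

Draw a Poisson number with mean $\nu=n/4$, and let $\Pi$ consist of that many initial observations. If the number exceeds $n/2$, we return the pilot. Let $X'_1,\dots,X'_{n'}$ be the last $n'=\lfloor n/2\rfloor$ observations. Form the polynomial

$$\mathscr E_x(z_0,\dots,z_J)=\prod_{y\in\Pi}\Big(1+\frac1\nu\sum_{j=0}^Jz_jG_j(x-y)\Big).$$

Delete each monomial whose degree in $z_j$ exceeds $L_j=\lfloor e\Lambda2^{-j}\rfloor$ for some $j\ge1$. Then set all variables equal to $z$, and call the result $U_x(z)$. Note that $U_x(0)=1$.

Let $\phi$ be an even real Schwartz function with integral $1$ whose Fourier transform $\hat\phi$ is supported in $[-1,1]$. Let $\Phi_w(u)=\int_{-\infty}^{u/w}\phi$. With $\partial$ denoting differentiation, define

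$$Y_x(t)=\big(U_x(\partial)\Phi_w\big)(-t),\qquad\hat M(t)=\frac1{n'}\sum_{i=1}^{n'}\mathbf 1_D(X_i')\,Y_{X'_i}(t),$$

$$\tilde t^{(p)}_{n,B}=t_n^{(p)}-h+\lambda\big\{t:|t-t_n^{(p)}|\le h,\ \hat M(t)\ge p\big\}.$$

Finally, set $\tilde t_n^{(p)}=\tilde t_{n,\hat B}^{(p)}$. Here $\hat B$ is the least $B$ such that $\|\hat f_n\|_\infty\le B-1$ and $\hat f_n\le t_n^{(p)}/2$ outside $[-B,B]^d$. No information on $f$ is used.

**Theorem 2.2.** *Let $d\ge1$. For every density $f$ satisfying Assumption 1,*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\int_0^1\mathbb P\big(|\tilde t_n^{(p)}-t^{(p)}|>C\psi_n\big)\,\mathrm dp=0.\tag{2.4}$$

The two theorems together characterize the attainable rates.

**Corollary 2.3.** *Let $a_n>0$. Some estimate satisfies (2.4) with $a_n$ in place of $\psi_n$, for every $f$ satisfying Assumption 1, if and only if $\psi_n=O(a_n)$.*

**Remark 2.4.** Theorem 2.1 also excludes any rate faster than $\psi_n$ holding almost surely for almost every $p$, the mode used by CPP. Theorem 2.2 is a statement in measure with respect to $p$. We do not claim its almost sure version.

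## 3 Estimation of the level set and of the number of clusters

By (2.1) and (2.2), every density satisfying Assumption 1 has

$$\lambda\{p:t^{(p)}\in\mathscr T_0\}=\mu(\nabla f=0).\tag{3.1}$$

The proofs of Theorems 2.3 and 3.1 in CPP restrict attention to $t^{(p)}\notin\mathscr T_0$. This covers almost every $p$ exactly when the right side of (3.1) vanishes, which Assumption 1 does not guarantee. Neither more smoothness nor a different estimate removes the difficulty. Below, $\triangle$ denotes symmetric difference.

**Theorem 3.1.** *Let $d\ge1$ and $\varepsilon\in(0,1)$, and let $a_n>0$ tend to $0$. For every set estimate $\hat{\mathscr L}_n^{(p)}$, there exist a compactly supported $C^\infty$ density $f$ satisfying Assumption 1, a set $\mathscr P\subset(0,1)$ with $\lambda(\mathscr P)\ge1-\varepsilon$, and integers $n_j\to\infty$ such that, for every $p\in\mathscr P$:*

*(i) $a_{n_j}^{-1}\,\lambda\big(\hat{\mathscr L}_{n_j}^{(p)}\triangle\mathscr L(t^{(p)})\big)\to\infty$ almost surely;*

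*(ii) $k(t^{(p)})=\infty$.*

By (i), the normalized volume error in Theorem 2.3 of CPP need not have a finite limit for almost every $p$. By (ii), their Theorem 3.1 and Corollary 3.2 fail as stated, since a graph on the sample has finitely many components.

One cannot take $\varepsilon=0$. Indeed, the right side of (3.1) is always less than $1$, and $k(t)$ is finite at positive regular values.

## 4 Proof of Theorem 2.1: the lower bound

### 4.1 Auxiliary results

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. For a cube $R=\prod_i[c_i,c_i+r]$ and $0<g<r/2$, let

$$\varphi_{R,g}(x)=\prod_{i=1}^d\chi\Big(\frac{x_i-c_i}g\Big)\,\chi\Big(\frac{c_i+r-x_i}g\Big).$$

This function equals $1$ on the *core* of $R$, the concentric closed cube of side $r-2g$. Its gradient is nonzero on the *collar*, the rest of the interior of $R$. Its derivatives of order $q\ge1$ are $O(g^{-q})$ and vanish off the collar.

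Start with the density $F_0$ proportional to $\varphi_{[0,1]^d,g_0}$, where the core has volume at least $1-\varepsilon/6$. This core is the only *plateau* of $F_0$, and the value of $F_0$ there lies in $[1,2]$.

A *split* with factor $b$ and width $g$ cuts each current plateau into $b^d$ congruent cubic cells $R$, and adds $\sum_R\theta_R\varphi_{R,g}$ to the current function. The *heights* $\theta_R$ must be nonzero and must sum to zero within each plateau. The cores of the cells become the new plateaus.

We perform infinitely many splits, grouped in finite stages. Let $F_j$ be the function after stage $j$, and $N_j$ its number of plateaus. Let $E$ be the compact set of points lying in a plateau at every stage. We shall ensure:

(a) $\|F_j-F_{j-1}\|_{C^2}\le2^{-j-1}/N_{j-1}$;

(b) stage $j$ reduces the total volume of the plateaus by at most $2^{-j}\varepsilon/6$;

(c) the limit $f=\lim F_j$ satisfies $\lambda(E\cap\{f=t\})=0$ for all $t$.

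**Lemma 4.1.** *Under (a)–(c), $f$ is a density supported in $[0,1]^d$ and satisfying Assumption 1. Moreover, $\lambda(f(E))=0$, and the set $\mathscr P_f=\{p:t^{(p)}\in f(E)\}$ has measure at least $1-\varepsilon$.*

*Proof.* By (a), $f$ is $C^2$ and lies in $[1/2,3]$ on the first plateau. Elsewhere it equals $F_0$. Splits preserve the integral, so $f$ is a density satisfying (i).

Every point of $f(E)$ is within $2^{1-j}/N_{j-1}$ of one of the at most $N_{j-1}$ plateau values of $F_{j-1}$. Hence $f(E)$ is null.

A point of $(0,1)^d\setminus E$ lies in a collar or on the boundary of a cell. On a collar, $\nabla f\ne0$, since later splits leave it untouched. The boundaries form a null set, on which $f$ takes countably many values. This proves (ii) and, with (c) and (2.2), also (iii).

Finally, (2.1) and (b) give $\lambda(\mathscr P_f)\ge\mu(E)\ge1-3\lambda([0,1]^d\setminus E)\ge1-\varepsilon$. □

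The next lemma shows that later splits do not change the plateau value selected by $p$.

**Lemma 4.2.** *Assume (a)–(c), and let $F$ be the function obtained after finitely many splits. Suppose that its distinct plateau values are at least $\rho$ apart and that $\|f-F\|_\infty<\rho/2$. If $x\in E$ and $f(x)=t^{(p)}$, then $F(x)$ is determined by $F$, $\rho$ and $p$.*

*Proof.* Put $c=F(x)$ and $M_F(u)=\int_{\{F\ge u\}}F$. The functions $f$ and $F$ agree off the plateaus of $F$, and have the same integral on each plateau. For $u=c\pm\rho/2$, the sets $\{f\ge u\}$ and $\{F\ge u\}$ coincide, and each plateau is either contained in this set or disjoint from it. Thus $M(u)=M_F(u)$, and

$$M_F(c+\rho/2)<p<M_F(c-\rho/2).$$

These intervals are disjoint for distinct plateau values $c$. □

We also need a classical property of B-splines (Schoenberg, 1946).

**Lemma 4.3.** *For each integer $L\ge2$, there are probability measures $\pi_s$ on $(s+\mathbb Z)\cap[-L/2,L/2]$, $s\in\mathbb R$, whose moments of order less than $L$ do not depend on $s$.*

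*Proof.* Let $\beta$ be the density of a sum of $L$ independent uniform variables on $[-1/2,1/2]$. Give mass $\beta(s+i)$ to $s+i$. The function $s\mapsto\sum_i(s+i)^r\beta(s+i)$ is continuous and $1$-periodic. Its $l$-th Fourier coefficient is proportional to the $r$-th derivative of $(2\sin(\xi/2)/\xi)^L$ at $\xi=2\pi l$. This vanishes for $l\ne0$ and $r<L$, so the function is constant. For $r=0$, the constant is $1$. □

### 4.2 Proof of Theorem 2.1

We construct a random density. Only the heights are random, and all cubes and tuning parameters are deterministic. Constants $C_d$ depend only on $d$.

Suppose that $F_{j-1}$ is given. It has $N=N_{j-1}$ plateaus of side $\ell\le1$, with values in a finite deterministic set $\mathscr V$. Stage $j$ depends on a small $\eta\in(0,1)$, chosen first, and on a large $n=n_j$, chosen afterwards.

Put

$$\sigma_m=\sum_{i=0}^{m-1}2^{i(d/2-1)}.$$

Let $m$ be the largest integer with $h2^m\sigma_m\le1$, and let $b=2\lceil2^{-m}/h\rceil$. Then $m\to\infty$ with $n$, and

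$$m\le\log_2n,\qquad2\le h2^mb\le4,\qquad b\le8\sigma_{m+1}.$$

The sequence $\sigma_m$ is bounded if $d=1$, equals $m$ if $d=2$, and grows geometrically if $d\ge3$. In all three cases,

$$\log b\le C_d\kappa_n.\tag{4.1}$$

**Step 1: separating the levels.** Let $\rho=\eta^3h^2$. For $i=1,\dots,m$, perform a split with factor $2$, width $g_i=\eta h2^{(m-i)d/2}$, and heights

$$\rho\,2^{(m-i)d}\big(q-(2^d-1)/2\big),\qquad q=0,\dots,2^d-1,$$

assigned in a fixed order. Call the result $\bar F$. A plateau of $F_{j-1}$ with value $v$ has produced $2^{md}$ plateaus, with values

$$v+\rho\big(\alpha-(2^{md}-1)/2\big),\qquad\alpha=0,\dots,2^{md}-1.$$

We call $\alpha$ the *label* of the plateau. Exactly $N$ plateaus of $\bar F$ carry each label.

**Step 2: hiding a lattice at each level.** Let $S=2^j$. By (4.1), there is a constant $C'\ge1$, depending only on $d$, $j$ and $N$, such that $L=\lceil C'\kappa_n\rceil$ satisfies

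$$L\ge4e\kappa_n,\qquad Nb^d2^{-L}\le1/S.\tag{4.2}$$

Put $\tau=\rho/(2L)$. Then

$$\tau\ge\eta^3\psi_n/(4C').\tag{4.3}$$

Independently for each label $\alpha$, draw $s_\alpha$ uniformly from $\{1,\dots,S\}/(2S+1)$. Perform one more split, with factor $b$ and width $\eta h$. Since $b$ is even, the cells of each plateau can be paired in a fixed way. A pair in a plateau of label $\alpha$ receives heights $\tau\xi$ and $-\tau\xi$, where $\xi\sim\pi_{s_\alpha}$. Given the $s_\alpha$, the variables $\xi$ are independent across pairs. The heights are nonzero and at most $\rho/4$ in absolute value. This defines $F_j$.

**Step 3: choosing the parameters.** We have $\sum_i2^ig_i=\eta h2^m\sigma_m\le\eta$. Hence the side $\ell'$ of the new plateaus satisfies

$$2^mb\,\ell'=\ell-2\sum_{i=1}^m2^ig_i-2\eta h2^mb\ge\ell-10\eta.$$

In particular, all the splits are well defined when $\eta<\ell/10$.

Each split of width $g$ in this stage has heights at most $2^d\eta g^2$ in absolute value. The widths sum to at most $2\eta$, and the collars of different splits are disjoint. Consequently,

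$$\|\bar F-F_{j-1}\|_{C^2}\le C_d\eta,\qquad\|F_j-F_{j-1}\|_{C^2}\le C_d\eta.$$

Also $2^{md}\rho=2^d\eta g_1^2\le2^d\eta^3$. None of these bounds involves $n$.

We can therefore choose $\eta$ so small that, whatever $n$ is:

- (a) and (b) hold, and the bound in (a) also holds for $\bar F-F_{j-1}$;
- $2^{md}\rho$ is less than every gap of $\mathscr V$;
- $\|F_j-F_{j-1}\|_\infty\le2^{-j}\zeta_i$ for all $i<j$, where the tolerances $\zeta_i$ were fixed at earlier stages.

By (4.3) and the hypothesis on $a_n$, we can next choose $n=n_j>n_{j-1}$ with $m\ge j$ and $ja_n\le\tau/(16S)$. We complete the stage by setting

$$\zeta_j=\min\{1/(nS),\ \tau/(16S)\}.$$

The limit satisfies $\|f-F_j\|_\infty\le\zeta_j$, and hence $\|f-\bar F\|_\infty<\rho/2$. Distinct plateau values of $\bar F$ are at least $\rho$ apart, and the value determines the label. So $E\cap\{f=t\}$ lies in the plateaus of a single label, whose total volume is at most $2^{-md}\le2^{-j}$. This proves (c), and Lemma 4.1 applies to every realization of $f$.

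**Step 4: the sample does not reveal $s_\alpha$.** Fix $\alpha$. Condition on the earlier stages and on the variables of stage $j$ attached to other labels. Let $Q_s$ be the law of an $n$-sample from $F_j$ given $s_\alpha=s$, averaged over the variables $\xi$ of label $\alpha$. We claim that

$$\mathrm{TV}(Q_s,Q_{s'})\le1/S.\tag{4.4}$$

Record which observations fall in each pair of label $\alpha$, together with the positions of all other observations. The mass of a pair does not depend on $\xi$, so neither does the law of this record. Given the record, the pairs are independent.

Consider a pair $R,R'$ containing $V$ observations, in a plateau of $\bar F$ with value $c\in[1/2,3]$. Their joint density with respect to the uniform law is

$$\int\prod_{i=1}^V\big(1+\xi u(x_i)\big)\,\mathrm d\pi_s(\xi),\qquad u=\frac\tau c\,(\varphi_{R,\eta h}-\varphi_{R',\eta h}).$$

The function $u$ has mean zero, so the products $\prod_{i\in I}u(x_i)$ are orthogonal. Moreover, $(L/2)\|u\|_\infty\le\rho/2\le h^2/2$. By Lemma 4.3, the squared $L^2$ distance between the densities for $s$ and $s'$ is at most

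$$4\sum_{r\ge L}\binom Vr(h^4/4)^r.$$

A cell has side at most $h/2$. Thus $V$ is binomial with mean at most $3nh^d$, and $\mathbb E\binom Vr\le(3nh^d)^r/r!$. By (4.2), the expectation of the last display is at most

$$4\sum_{r\ge L}\frac{\kappa_n^r}{r!}\le4\sum_{r\ge L}4^{-r}\le16\cdot4^{-L}.$$

So each pair contributes at most $2^{1-L}$ to the total variation. There are $Nb^d/2$ pairs of label $\alpha$, and (4.4) follows from (4.2).

**Step 5: an accurate estimate would reveal $s_\alpha$.** Fix $p$, and consider the event

$$\Omega_j=\big\{p\in\mathscr P_f,\ |\hat t_{n_j}^{(p)}-t^{(p)}|\le ja_{n_j}\big\}.$$

On $\Omega_j$, we have $t^{(p)}=f(x)$ for some $x\in E$. By Lemma 4.2, the value $c=\bar F(x)$ and its label $\alpha$ are functions of $p$ and the earlier stages only. Furthermore, $F_j(x)\in c+\tau(\pm s_\alpha+\mathbb Z)$, and $\hat t_{n_j}^{(p)}$ is within $\tau/(8S)$ of $F_j(x)$.

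For distinct admissible $s$, the sets $\pm s+\mathbb Z$ are at least $1/(3S)$ apart. Hence, on $\Omega_j$, we recover $s_\alpha$ by choosing the $s$ whose set is nearest to $(\hat t_{n_j}^{(p)}-c)/\tau$.

By (4.4), any rule recovers $s_\alpha$ from a sample of $F_j$ with probability at most $2/S$. Sampling from $f$ instead adds at most $n_j\zeta_j\le1/S$. Under the joint law of $f$ and the data, therefore, $\mathbb P(\Omega_j)\le3\cdot2^{-j}$ for every $p$.

By the Borel–Cantelli lemma and Fubini's theorem, there is a realization $f$ such that, for almost every $p$, almost surely only finitely many $\Omega_j$ occur. Take for $\mathscr P$ the set $\mathscr P_f$ with the exceptional null set removed. □

## 5 Proof of Theorem 2.2: convergence of $\tilde t_n^{(p)}$

### 5.1 Auxiliary results

Fix $f$ satisfying Assumption 1 and an integer $B\ge\|f\|_\infty$. Constants $C$ may depend on $f$, $B$ and $\gamma_B$, but not on $n$.

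The Poisson number exceeds $n/2$ with probability tending to $0$. Using fresh observations on that event, we may assume that $\Pi$ is a Poisson process of intensity $\nu f$, independent of the $X_i'$.

The Hessian of $f$ is uniformly continuous near $D$, and $K$ has vanishing first and second moments. So, for large $n$, we have $|K_j*f-f|\le4^{-j}h^2/5$ on $D$ for all $j\ge0$. For $x\in D$, the numbers $\delta_j=(G_j*f)(x)$ thus satisfy

$$|\delta_0-f(x)|\le h^2,\qquad|\delta_j|\le4^{-j}h^2\ \ (j\ge1),\qquad\Big|\sum_{j=0}^J\delta_j-f(x)\Big|\le w.\tag{5.1}$$

Write $e_L(z)=\sum_{r\le L}z^r/r!$.

**Lemma 5.1.** *For large $n$ and $x\in D$, we have $\mathbb EU_x(z)=e^{z\delta_0}\prod_{j=1}^Je_{L_j}(z\delta_j)$. Moreover, for a constant $C_B$ depending only on $B$, $d$ and $K$,*

$$\|e^{-z\delta_0}U_x(z)\|_{L^2(\mathbb P)}\le e^{C_B\Lambda}\qquad\text{for complex $z$ with }|z|=2/w.$$

*Proof.* The exponential formula for Poisson processes gives

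$$\mathbb E\mathscr E_x=e^{\sum_jz_j\delta_j},\qquad\mathbb E|\mathscr E_x|^2=\exp\Big(2\,\mathrm{Re}\sum_jz_j\delta_j+\frac1\nu\int\Big|\sum_jz_jG_j(x-y)\Big|^2f(y)\,\mathrm dy\Big).$$

The first assertion follows by extracting coefficients.

Now take $z_0=z$ and $|z_j|=2^{-jd}|z|$ for $j\ge1$. Since $\|G_j\|_2\le2\|K\|_2(2^j/h)^{d/2}$, the integral term is at most a constant, depending only on $B$, $d$ and $K$, times

$$\frac1{nh^dw^2}=\frac{\Lambda^2}{\kappa_n}\le\Lambda.$$

Also $|\sum_{j\ge1}z_j\delta_j|\le\Lambda$ by (5.1). Hence $\|e^{-z\delta_0}\mathscr E_x\|_{L^2(\mathbb P)}\le e^{C'_B\Lambda}$ on this torus.

By Cauchy's formula in $z_1,\dots,z_J$, the term of multidegree $(r_1,\dots,r_J)$, evaluated at $z_1=\dots=z_J=z$, has norm at most $e^{C'_B\Lambda}2^{d\sum_jjr_j}$. We retain at most $2^{\sum_jL_j}$ such terms, and $\sum_jjL_j\le2e\Lambda$. Summing proves the bound. □

We now fix

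$$\gamma_B=\min\Big\{1,\ \frac1{10(d+4)C_B}\Big\}.\tag{5.2}$$

Let $Z_x(t)=Y_x(t)-\mathbb EY_x(t)$ and $W_x(t)=1+(t-f(x))^2/h^4$.

**Lemma 5.2.** *For large $n$, uniformly in $x\in D$:*

*(i) $\displaystyle\int_{\mathbb R}\big|\mathbb EY_x(t)-\mathbf 1\{f(x)\ge t\}\big|\,\mathrm dt\le C\psi_n$;*

*(ii) $\displaystyle\int_{\mathbb R}W_x(t)\,\mathbb EZ_x(t)^2\,\mathrm dt\le Ch^2e^{2C_B\Lambda}$.*

*Proof.* Interpret $e^{a\partial}$ as translation by $a$. If $U(z)$ is a polynomial times $e^{az}$, with $a$ real and $U(0)=1$, Fourier inversion gives

$$\big(U(\partial)\Phi_w\big)(-t)=\Phi_w(-t)+\frac1{2\pi}\int\frac{U(i\xi)-1}{i\xi}\,\hat\phi(w\xi)\,e^{-i\xi t}\,\mathrm d\xi.\tag{5.3}$$

By Lemma 5.1, we may take expectations under the integral. We obtain

$$\mathbb EY_x(t)=\Big(e^{\delta_0\partial}\prod_{j=1}^J\big(e^{\delta_j\partial}+R_j\big)\Phi_w\Big)(-t),\qquad R_j=e_{L_j}(\delta_j\partial)-e^{\delta_j\partial}.$$

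(i) Let $\mathscr B$ be the space of integrable functions with Fourier transform supported in $[-1/w,1/w]$, with the $L^1$ norm. Translations are isometries of $\mathscr B$. Bernstein's inequality states that $\|u'\|_1\le\|u\|_1/w$ for $u\in\mathscr B$. By Taylor's formula and (5.1), the norm of $R_j$ on $\mathscr B$ is at most

$$\frac{(|\delta_j|/w)^{L_j+1}}{(L_j+1)!}\le\Big(\frac{e\Lambda4^{-j}}{L_j+1}\Big)^{L_j+1}\le2^{-j}.$$

Since $\Phi_w'\in\mathscr B$, the same argument gives $R_j\Phi_w\in\mathscr B$, with norm at most $2^{-j}w\|\phi\|_1$.

Expand the product of these commuting operators. The terms containing some $R_j$ have total $L^1$ norm at most $w\|\phi\|_1\prod_j(1+2^{-j})\le Cw$. The remaining term is $\Phi_w(\sum_j\delta_j-t)$. By (5.1), it is within $Cw$ of $\mathbf 1\{f(x)\ge t\}$ in $L^1(\mathrm dt)$. As $w=\psi_n/\gamma_B$, this proves (i).

(ii) The function $\Gamma(z)=e^{-z\delta_0}(U_x(z)-\mathbb EU_x(z))/z$ is entire. By (5.3),

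$$Z_x(t)=\frac1{2\pi}\int\Gamma(i\xi)\,\hat\phi(w\xi)\,e^{-i\xi(t-\delta_0)}\,\mathrm d\xi.$$

For $|z|\le1/w$, Lemma 5.1 and Cauchy's formula give

$$\|\Gamma(z)\|_{L^2(\mathbb P)}\le Cwe^{C_B\Lambda},\qquad\|\Gamma'(z)\|_{L^2(\mathbb P)}\le Cw^2e^{C_B\Lambda}.$$

Apply Plancherel's theorem to $\Gamma(i\xi)\hat\phi(w\xi)$ and to its derivative. This yields

$$\int\Big(1+\frac{(t-\delta_0)^2}{w^2}\Big)\,\mathbb EZ_x(t)^2\,\mathrm dt\le Cwe^{2C_B\Lambda}.$$

We conclude using $w\le h^2/\gamma_B$ and $|\delta_0-f(x)|\le h^2$. □

Put $t_B=\sup_{x\notin D}f(x)$ and

$$\omega(t)=\sup_{x\in D}\int_{\|y-x\|\le2h}\frac{\mathrm dy}{W_y(t)}.$$

Since $W_y\ge1$, we always have $\omega(t)\le Ch^d$.

**Lemma 5.3.** *For large $n$ and every Borel set $T\subset(t_B,B]$,*

$$\mathbb E\int_T|\hat M-M|\le C\psi_n+Che^{C_B\Lambda}\Big\{\lambda(T)\Big(\frac1n+\sup_T\omega\Big)\Big\}^{1/2}.\tag{5.4}$$

*If $d=1$, the second term can be omitted.*

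*Proof.* For $t>t_B$, we have $\mathscr L(t)\subset D$. Decompose $Y_x(t)$ as the sum of $\mathbf 1\{f(x)\ge t\}$, a bias, and $Z_x(t)$. In expected $L^1(T)$ norm, the average of the indicators is within $Cn^{-1/2}\le C\psi_n$ of $M$. The bias contributes at most $C\psi_n$, by Lemma 5.2(i). It remains to bound

$$\bar Z(t)=\frac1{n'}\sum_i\mathbf 1_D(X_i')\,Z_{X_i'}(t).$$

The centered variables $Z_x(t)$ and $Z_y(t)$ are independent when $\|x-y\|>2h$. For the other pairs, use

$$2|Z_xZ_y|\le\frac{W_x}{W_y}Z_x^2+\frac{W_y}{W_x}Z_y^2.$$

Separating diagonal and off-diagonal terms gives

$$\mathbb E\bar Z(t)^2\le\Big(\frac1{n'}+B\omega(t)\Big)\int_DW_x(t)\,\mathbb EZ_x(t)^2\,\mathrm d\mu(x).$$

Now (5.4) follows from Lemma 5.2(ii) and the Cauchy–Schwarz inequality.

If $d=1$, then $\Lambda\le1$ and $h^2=\psi_n$. Since $\int\mathrm dt/W_x(t)=\pi h^2$, Lemma 5.2(ii) directly gives $\int\mathbb E|Z_x(t)|\,\mathrm dt\le C\psi_n$. □

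### 5.2 Proof of Theorem 2.2

Keep $B\ge\|f\|_\infty$ fixed, and let $\mathscr A_B=\{p:t^{(p)}>t_B\}$. For $T\subset(t_B,B]$, let $\mathscr P_n(T)$ be the set of $p$ such that $[t^{(p)}-2h,t^{(p)}+2h]\subset T$.

Suppose that $p\in\mathscr P_n(T)$ and $|t_n^{(p)}-t^{(p)}|\le h$. Replacing $\hat M$ by $M$ in the definition of $\tilde t_{n,B}^{(p)}$ would give exactly $t^{(p)}$. Hence

$$|\tilde t_{n,B}^{(p)}-t^{(p)}|\le\int_T\big|\mathbf 1\{\hat M(t)\ge p\}-\mathbf 1\{M(t)\ge p\}\big|\,\mathrm dt.$$

Integrating in $p$, we get

$$\mathbb E\int_{\mathscr P_n(T)}|\tilde t_{n,B}^{(p)}-t^{(p)}|\,\mathbf 1\{|t_n^{(p)}-t^{(p)}|\le h\}\,\mathrm dp\le\mathbb E\int_T|\hat M-M|.\tag{5.5}$$

Given $\varepsilon>0$, we exhibit deterministic sets $T$, possibly depending on $n$, such that

$$\mathbb E\int_T|\hat M-M|=O(\psi_n),\qquad\limsup_n\lambda\big(\mathscr A_B\setminus\mathscr P_n(T)\big)\le\varepsilon.\tag{5.6}$$

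**Case $d\ne2$.** Take $T=(t_B,B]$, for which the second condition is clear. If $d=1$, the first is Lemma 5.3. If $d\ge3$, then by (5.2) the last term of (5.4) is at most

$$Ch^{5/2}n^{1/(10(d+4))}=o(h^2/\log n)=o(\psi_n).$$

**Case $d=2$.** Here $e^{C_B\Lambda}\le(\log n)^{1/60}$. We treat regular and critical levels separately.

The set $(0,\sup f)\setminus\mathscr T_0$ is open. Choose a compact subset $T'$ of it whose interior contains $t^{(p)}$ for all $p$ with $t^{(p)}\notin\mathscr T_0$, except for a set of measure at most $\varepsilon$. There is $c>0$ such that $\|\nabla f\|\ge c$ wherever $f$ is within $c$ of $T'$.

Let $t\in T'$, and consider a disc of radius $2h$, with $n$ large. If $|f-t|>c$ throughout the disc, the integral of $1/W_y(t)$ over it is $O(h^6)$. Otherwise, the derivative of $f$ in some fixed direction is at least $c/2$ throughout the disc. Each chord in that direction then contributes at most $2\pi h^2/c$. So $\omega(t)\le Ch^3$. For $T'\cap(t_B,B]$, the last term of (5.4) is therefore $O(h^{5/2}(\log n)^{1/60})=o(\psi_n)$.

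Next, let $T_n$ be the set given by Proposition A.1, so that $\lambda(T_n)\le C(\log n)^{-1/2}$. For $T_n\cap(t_B,B]$, the last term of (5.4) is at most

$$Ch^2(\log n)^{1/60-1/4}=o(h^2/\log\log n)=o(\psi_n).$$

By (2.2), almost every $x$ with $f(x)\in\mathscr T_0$ and $f(x)>t_B$ is a critical point in $D$. By (2.1) and Proposition A.1, the set of $p\in\mathscr A_B$ with $t^{(p)}\in\mathscr T_0$ and $[t^{(p)}-2h,t^{(p)}+2h]\not\subset T_n$ has measure tending to $0$. Thus $T=(T'\cup T_n)\cap(t_B,B]$ satisfies (5.6).

In every dimension, (2.3), (5.5), (5.6) and Markov's inequality now give

$$\lim_{C\to\infty}\limsup_n\int_{\mathscr A_B}\mathbb P\big(|\tilde t_{n,B}^{(p)}-t^{(p)}|>C\psi_n\big)\,\mathrm dp=0.\tag{5.7}$$

It remains to account for $\hat B$. By (2.3), for almost every $p$ there is a deterministic $B_0(p)<\infty$ such that, almost surely for large $n$,

$$\|f\|_\infty\le\hat B\le B_0(p)\quad\text{and}\quad p\in\mathscr A_{\hat B}.$$

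Discard a set of $p$ of arbitrarily small measure, so that $B_0$ is bounded on the rest. Summing (5.7) over the finitely many relevant $B$ proves (2.4). □

## 6 Proof of Theorem 3.1: level sets and clusters

### 6.1 Preliminaries

We use the construction of Section 4.1, with one split per stage. Split $j$ has factor $2^{j+1}$, so each plateau is cut into $S_j=2^{(j+1)d}$ cells. Independently in each plateau, assign the *ranks* $q=0,\dots,S_j-1$ to the cells by a uniform random permutation. The cell of rank $q$ receives height $\rho_j(q-(S_j-1)/2)$.

First choose the width so that (b) holds, and let $v_j$ be the volume of a new plateau. Next choose $n_j>n_{j-1}$ with $ja_{n_j}<v_j/2$. Finally, starting from $\rho_0=1$, choose $\rho_j>0$ so small that (a) holds and

$$\|F_j-F_{j-1}\|_{C^j}\le2^{-j},\qquad S_j\rho_j\le\min\{\rho_{j-1}/4,\ 2^{-j}/n_j\}.$$

Then $f$ is $C^\infty$, and

$$\|f-F_{j-1}\|_\infty\le S_j\rho_j\le\min\{\rho_{j-1}/4,\ 2^{-j}/n_j\}.\tag{6.1}$$

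By induction, the values of $F_j$ on any two of its plateaus differ by at least $\rho_j$. By (6.1), $E\cap\{f=t\}$ lies in a single plateau of each $F_j$. This gives (c), so Lemma 4.1 applies.

For $p\in\mathscr P_f$, let $q_j(p)$ be the rank of the cell of stage $j$ containing $E\cap\{f=t^{(p)}\}$. Fix a realization of $f$. Under normalized Lebesgue measure on $E$, the successive ranks of a point are independent and uniform, since all plateaus of a stage contain translates of the same part of $E$. As $f(E)$ is null, (2.1) and (2.2) transfer properties of the ranks from almost every $x\in E$ to almost every $p\in\mathscr P_f$. By the two Borel–Cantelli lemmas, for almost every $p\in\mathscr P_f$,

$$1\le q_j(p)\le S_j-2\quad\text{for all large }j,\tag{6.2}$$

$$S_j/2\le q_j(p)\le S_j-2\quad\text{for infinitely many }j.\tag{6.3}$$

### 6.2 Proof of Theorem 3.1

(i) Fix $p$. If $p\in\mathscr P_f$, let $Q$ be the plateau of $F_{j-1}$ containing $E\cap\{f=t^{(p)}\}$. By Lemma 4.2, $Q$ is determined by $p$ and $F_{j-1}$. Let $\hat A$ be the set of cells of $Q$ whose core is more than half covered by $\hat{\mathscr L}^{(p)}_{n_j}$. Consider the event

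$$\Omega_j=\Big\{p\in\mathscr P_f,\ 1\le q_j(p)\le S_j-2,\ \lambda\big(\hat{\mathscr L}_{n_j}^{(p)}\triangle\mathscr L(t^{(p)})\big)<v_j/2\Big\}.$$

By (6.1), $\mathscr L(t^{(p)})$ contains the cores in $Q$ of rank above $q_j(p)$ and misses those of rank below it. So, on $\Omega_j$, the set $\hat A$ is nonempty and proper, and consists of the $|\hat A|$ cells of highest rank.

If the sample were drawn from $F_{j-1}$, then, given $F_{j-1}$, the set $\hat A$ would be independent of the permutation in $Q$. The property just described would have probability at most

$$\max_{0<r<S_j}\binom{S_j}r^{-1}=\frac1{S_j}.$$

By (6.1), sampling from $f$ adds at most $2^{-j}$. Hence $\sum_j\mathbb P(\Omega_j)<\infty$. The Borel–Cantelli lemma, Fubini's theorem and (6.2) give a realization $f$ satisfying (i) for almost every $p\in\mathscr P_f$.

(ii) Let $p$ and $j$ be as in (6.3). Let $c$ be the value of $F_{j-1}$ on $Q$, and let $R_j$ be the cell of highest rank in $Q$. By (6.1), $t^{(p)}\ge c+\rho_j/4$, and $f>t^{(p)}$ on the core of $R_j$. On the boundary of $R_j$, we have $f=c<t^{(p)}$. So the interior of $R_j$ contains a whole component of $\mathscr L(t^{(p)})$.

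These interiors are disjoint for different $j$, because the later cells lie in the core of rank $q_j(p)$. Therefore $k(t^{(p)})=\infty$. Removing a null set from $\mathscr P_f$ gives $\mathscr P$. □

## A Auxiliary result on critical values in the plane

**Proposition A.1.** *Let $f$ be a $C^2$ function on $\mathbb R^2$ with bounded Hessian. Let $D=[-B,B]^2$ and $\mathscr X=D\cap\{\nabla f=0\}$. There is a constant $C$ such that, for all small $h>0$, some finite union of intervals $T$ satisfies*

$$\lambda(T)\le\frac C{\sqrt{\log(1/h)}},\qquad\lambda\big\{x\in\mathscr X:[f(x)-2h,f(x)+2h]\not\subset T\big\}\le\frac C{\sqrt{\log(1/h)}}.$$

*Proof.* We may assume that $\mathscr X$ is nonempty. Let $\varrho(x)=\operatorname{dist}(x,\mathscr X)$, so that $\|\nabla f\|\le C\varrho$. Divide $D$ into $4^i$ squares of side $r_i=2B2^{-i}$, and let $\mathscr Q_i$ be the family of those meeting $\mathscr X$. On these squares, $\varrho\le2r_i$.

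Let $f_Q$ be the mean of $f$ on $Q$. The $L^1$ Poincaré inequality gives

$$I_i:=\sum_{Q\in\mathscr Q_i}\int_Q|f-f_Q|\le Cr_i\int_D\varrho\,\mathbf 1\{\varrho\le2r_i\}.$$

At every point, $\sum_i(\varrho/r_i)\mathbf 1\{\varrho\le2r_i\}\le4$. Hence $\sum_iI_i/r_i^2\le C$.

Put $m=\lfloor\frac14\log_2(1/h)\rfloor$. Some $i\in\{1,\dots,m\}$ satisfies $I_i\le Cr_i^2/m$. For this $i$, let $T$ be the union of the closed intervals with centers $f_Q$, $Q\in\mathscr Q_i$, and radius $r_i^2/\sqrt m+2h$. Since $4^i\le h^{-1/2}$,

$$\lambda(T)\le8B^2/\sqrt m+4\sqrt h.$$

By Markov's inequality, $|f-f_Q|\le r_i^2/\sqrt m$ on the squares of $\mathscr Q_i$, outside a set of total measure at most $C/\sqrt m$. These squares cover $\mathscr X$, which proves the second bound. □

## References

Antos, A., Györfi, L., and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference*, 83:91–100.

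Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields*, 71:271–291.

Cadre, B. (2006). Kernel estimation of density level sets. *J. Multivariate Anal.*, 97:999–1023.

Cadre, B., Pelletier, B., and Pudlo, P. Clustering by estimation of density level sets at a fixed probability. Manuscript. All result numbers cited here refer to this version.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete*, 62:475–483.

Doss, C. R. and Weng, G. (2018). Bandwidth selection for kernel density estimators of multivariate level sets and highest density regions. arXiv:1806.00731.

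Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields*, 177:1243–1294.

Han, Y., Jiao, J., and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *Conference on Learning Theory*.

Hartigan, J. (1975). *Clustering Algorithms*. Wiley, New York.

Hyndman, R. (1996). Computing and graphing highest density regions. *Amer. Statist.*, 50:120–126.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15:1154–1178.

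Samworth, R. J. and Wand, M. P. (2010). Asymptotics and optimal bandwidth selection for highest density region estimation. *Ann. Statist.*, 38:1767–1792.

Schoenberg, I. J. (1946). Contributions to the problem of approximation of equidistant data by analytic functions. *Quart. Appl. Math.*, 4:45–99.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, 21:169–184.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264:495–515.
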